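\documentclass[a4paper,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{On the descent property of Kikuchi's natural iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this article we give a short proof of Pretti's theorem that,
under a condition on the coefficients of the cluster entropy
expansion, every nontrivial step of the natural iteration method
lowers the cluster variational free energy. We show that the free
energy has negative slope along the segment joining two
consecutive iterates. Besides differentiation, the argument needs
one application of the Cauchy--Schwarz inequality. It uses the
hypothesis only through a weaker condition, which we prove to be
necessary and sufficient for the free energy to decrease for all
hamiltonians and all starting points.
\end{abstract}

\maketitle

\section{Introduction}

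The cluster variation method (CVM) approximates the entropy of a
lattice system by a linear combination of entropies of small
clusters of sites~\cite{Kikuchi1951,An1988,Pelizzola2005}. The
resulting free energy is in general not convex. The oldest
algorithm designed to minimize it is the natural iteration method
(NIM), introduced by Kikuchi~\cite{Kikuchi1974}, whose argument
shows that each step lowers the free energy when no subcluster has
a positive coefficient.

Most approximations of interest do have positive coefficients.
Pretti~\cite{Pretti2005} proved that the free energy still
decreases if these can be ``allocated'' to larger subclusters with
negative coefficients. His proof first derives a formula for the
free energy difference between two iterates. It then introduces
slack coefficients and conditional distributions, regroups the
formula into three families of relative entropies, and bounds each
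family, keeping track of the case of equality. Heskes, Albers and
Kappen~\cite{HAK2003} (see also Ref.~\cite{Heskes2006}) had used
an allocation condition to construct a convex upper bound on the
free energy. This gives a second proof, worked out in
Ref.~\cite{Pretti2005}, which needs the same estimate on
conditional distributions, together with the identification of the
NIM step as the unique minimizer of the bound. These are the
simplest proofs known to us.

In this article we examine the slope of the free energy between
two iterates. This slope is a value of a function of two real
variables, which is monotone in each variable and which, by the
NIM equations, vanishes at a corner of the unit square. The
theorem follows, including its equality statement. No difference
formula, relative entropy, conditional distribution, slack
coefficient or auxiliary minimization is required.

The general ideas behind the argument are not new. Treating a
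convex part at the new point and a concave part at the old one is
the principle of the concave-convex procedure, applied to the CVM
by Yuille~\cite{Yuille2002} with a different splitting. Slopes
along the line through two iterates are used in the study of such
algorithms~\cite{FukushimaMine1981,Aragon2018}. Our
Cauchy--Schwarz step is the classical monotonicity of Fisher
information under marginalization. It is the second derivative
form of the concavity of conditional entropy, on which the
convexity criteria of Refs.~\cite{HAK2003,Heskes2004,Heskes2006}
rest. What we contribute is a direct derivation of the theorem
from this one inequality.

Secs.~II and~III fix the notation, and Sec.~IV contains the whole
proof. Secs.~V and~VI are a supplement, concerning Pretti's
conjecture that his condition might also be necessary.

\section{The CVM free energy}

Consider a finite set of sites, each with a finite number (at
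least two) of states, and a family of basic clusters~$\gamma$,
none of which contains another. Their nonempty proper subsets are
called subclusters and denoted by $\alpha,\beta$. The symbol
$\subset$ stands for strict inclusion. The entropy coefficients of
the subclusters are determined by~\cite{An1988}
\begin{equation}
  c_\alpha + \sum_{\beta \supseteq \alpha} a_\beta = 1 ,
  \label{eq:moebius}
\end{equation}
where $c_\alpha$ counts the basic clusters containing~$\alpha$,
and we set $b_\alpha = a_\alpha/c_\alpha$.

For any function $u_\gamma(x_\gamma)$ of the configuration
of~$\gamma$, we write $u_\gamma(x_\alpha) =
\sum_{x_{\gamma\setminus\alpha}} u_\gamma(x_\gamma)$ for its
marginal on~$\alpha$. Given the hamiltonian $\sum_\gamma
h_\gamma(x_\gamma)$, in units of~$kT$, the free energy of a family
$p=\{p_\gamma\}$ of probability distributions is
\begin{equation}
  F[p] = \sum_\gamma \sum_{x_\gamma} p_\gamma(x_\gamma)
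  \Big[ h_\gamma(x_\gamma) + \log p_\gamma(x_\gamma)
  + \sum_{\alpha\subset\gamma} b_\alpha \log p_\gamma(x_\alpha)
  \Big] .
  \label{eq:F}
\end{equation}
The family is subject to linear constraints: each $p_\gamma$ sums
to one (normalization), and $p_\gamma(x_\alpha)$ does not depend
on the choice of $\gamma\supset\alpha$ (compatibility).

\section{The natural iteration method}

A step of the NIM takes a family~$p$ obeying the constraints to a
family~$\hat p$ which obeys them too, and solves
\begin{equation}
  h_\gamma(x_\gamma) + \log \hat p_\gamma(x_\gamma)
  + \sum_{\alpha\subset\gamma} b_\alpha \log p_\gamma(x_\alpha)
  = \lambda_\gamma(x_\gamma) .
  \label{eq:nim}
\end{equation}
The Lagrange term~$\lambda$ is by definition a linear combination
of the coefficient vectors of the constraints. Since both families
obey the constraints, we have
\begin{equation}
  \sum_\gamma \sum_{x_\gamma}
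  \big[ \hat p_\gamma(x_\gamma) - p_\gamma(x_\gamma) \big]
  \lambda_\gamma(x_\gamma) = 0 .
  \label{eq:orth}
\end{equation}
This remains true if further linear constraints are imposed, for
instance to enforce a symmetry. As is implicit in
Ref.~\cite{Pretti2005}, we take the probabilities to be positive.
Zeros are discussed after the proof.

\section{Proof of the sufficient condition}

Let $\alpha^+$ and $\alpha^-$ denote subclusters with positive and
negative coefficient, respectively. The main theorem of
Ref.~\cite{Pretti2005} reads as follows.

\medskip
\noindent {\bf Theorem 1 (Pretti):} Suppose that there are numbers
$b_{\alpha^-|\alpha^+}\geq0$, indexed by the pairs
$\alpha^+\subset\alpha^-$, such that, for the subclusters of each
basic cluster~$\gamma$,
\begin{equation}
  \sum_{\alpha^-:\,\alpha^+\subset\alpha^-\subset\gamma}
  b_{\alpha^-|\alpha^+} = b_{\alpha^+} ,
  \qquad
  \sum_{\alpha^+:\,\alpha^+\subset\alpha^-}
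  b_{\alpha^-|\alpha^+} \leq -b_{\alpha^-} .
  \label{eq:alloc}
\end{equation}
Then every NIM step satisfies $F[\hat p]\leq F[p]$, with equality
if and only if $\hat p=p$.

\medskip
\noindent {\bf Proof:} We may assume $\delta \equiv \hat p-p\neq0$.
For $s,t\in[0,1]$ put $p^t=p+t\delta$ and
\begin{equation}
  G(s,t) = \sum_\gamma \sum_{x_\gamma} \delta_\gamma(x_\gamma)
  \Big[ h_\gamma(x_\gamma) + \log p^s_\gamma(x_\gamma)
  + \sum_{\alpha\subset\gamma} b_\alpha \log p^t_\gamma(x_\alpha)
  \Big] .
\end{equation}
Each $\delta_\gamma$ sums to zero, so $dF[p^t]/dt=G(t,t)$, while
Eqs.~\eqref{eq:nim} and~\eqref{eq:orth} say that $G(1,0)=0$.
Moreover
\begin{equation}
  \frac{\partial G}{\partial s}
  = \sum_\gamma \sum_{x_\gamma}
  \frac{\delta_\gamma(x_\gamma)^2}{p^s_\gamma(x_\gamma)} > 0 ,
  \qquad
  \frac{\partial G}{\partial t}
  = \sum_\gamma \sum_{\alpha\subset\gamma}
  b_\alpha \chi_\gamma(\alpha) ,
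  \label{eq:partials}
\end{equation}
where $\chi_\gamma(\alpha) = \sum_{x_\alpha}
\delta_\gamma(x_\alpha)^2/p^t_\gamma(x_\alpha) \geq 0$. The
Cauchy--Schwarz inequality $(\sum u)^2/\sum v \leq \sum u^2/v$,
applied for each $x_{\alpha^+}$ to the sum over
$x_{\alpha^-\setminus\alpha^+}$, gives
$\chi_\gamma(\alpha^+)\leq\chi_\gamma(\alpha^-)$ whenever
$\alpha^+\subset\alpha^-$. Hence, by Eq.~\eqref{eq:alloc},
\begin{equation}
  \frac{\partial G}{\partial t}
  \leq \sum_\gamma \sum_{\alpha^+\subset\alpha^-\subset\gamma}
  b_{\alpha^-|\alpha^+}
  \big[ \chi_\gamma(\alpha^+) - \chi_\gamma(\alpha^-) \big]
  \leq 0 .
  \label{eq:sign}
\end{equation}
For $0<t<1$ we conclude that
\begin{equation}
  \frac{dF[p^t]}{dt} = G(t,t) \leq G(t,0) < G(1,0) = 0 ,
  \label{eq:slope}
\end{equation}
and therefore $F[\hat p]<F[p]$.~$\blacksquare$

\medskip
Vanishing probabilities do not affect the argument. Configurations
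with $p_\gamma=\hat p_\gamma=0$, such as those of infinite energy,
can be dropped from all sums. For the others it is enough that the
terms of Eq.~\eqref{eq:nim} be finite, because $G$ is then smooth
for $0<s\leq1$, $0\leq t\leq1$, and $F[p^t]$ is continuous
on~$[0,1]$.

Eq.~\eqref{eq:slope} says slightly more than the theorem, since it
shows that every damped step $p\mapsto p^t$, $0<t\leq1$, lowers
the free energy. As in Ref.~\cite{Pretti2005}, the theorem implies
that the values of~$F$, which are bounded below, converge, and
that the iteration has no cycles other than fixed points.
Convergence of the distributions to a single point is not part of
the statement, either there or here.

Let us also record what was needed of the coefficients. By
compatibility, $\chi_\gamma(\alpha)=\chi(\alpha)$ is independent
of~$\gamma$, so that $\partial G/\partial t=\sum_\alpha
a_\alpha\chi(\alpha)$, and the Cauchy--Schwarz step applies to any
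two nested subclusters. Call a function~$f$ on subclusters
\emph{monotone} if $0\leq f(\alpha)\leq f(\beta)$ whenever
$\alpha\subseteq\beta$. The proof then works as soon as
\begin{equation}
  \sum_\alpha a_\alpha f(\alpha) \leq 0
  \qquad \text{for every monotone } f ,
  \label{eq:mono}
\end{equation}
where the sum runs over subclusters only. The estimate in
Eq.~\eqref{eq:sign}, with $f$ in place of~$\chi_\gamma$, shows
that Eq.~\eqref{eq:alloc} implies this condition.

\section{Some examples}

We now test condition~\eqref{eq:mono} on two families of
approximations considered in Ref.~\cite{Pretti2005}, taking large
lattices with periodic boundaries.

\subsection{Plaquette approximations}

Suppose that the only nonzero subcluster coefficients are $a_1$
for sites and $a_2$ for nearest neighbor pairs, and let $q$ be the
coordination number. Eq.~\eqref{eq:moebius} gives $a_2=1-c_2\leq0$
and $a_1=1-c_1-qa_2$. The value of a monotone function on a pair
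is at least the mean of its values on the two sites, whence
\begin{equation}
  \sum_\alpha a_\alpha f(\alpha)
  \leq \Big( a_1+\frac{q}{2}\,a_2 \Big) \sum_i f(\{i\}) ,
\end{equation}
with equality for constant~$f$. Thus Eq.~\eqref{eq:mono} is
equivalent to $q(c_2-1)\leq2(c_1-1)$, the inequality obtained by
Pretti.

For inhomogeneous systems, Eq.~\eqref{eq:mono} can be strictly
weaker than Eq.~\eqref{eq:alloc}. Take square plaquettes on the
simple cubic lattice, where $q=6$, $a_1=7$ and $a_2=-3$. Attach a
new site~$j$ to a site~$i$, declaring $\{i,j\}$ a basic cluster.
The coefficient of~$\{i\}$ drops to~$6$, that of~$\{j\}$ is zero,
and the others are unchanged, so Eq.~\eqref{eq:mono} still holds.
However, the new basic cluster contains a positive subcluster and
no negative one, so Eq.~\eqref{eq:alloc} has no solution. The
allocation condition, taken literally, is therefore not necessary
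for the conclusion of Theorem~1.

\subsection{Hypercube approximations}

Let the basic clusters be the elementary cubes of the
$d$-dimensional hypercubic lattice. The subclusters with nonzero
coefficient are the $k$-cubes with $0\leq k<d$. There are
$\binom{d}{k}$ of them per site, and their coefficient is
$(-1)^{d-k}$~\cite{Pretti2005}. Take $f=1$ on subclusters with at
least $2^{d-2}$ sites, and $f=0$ otherwise. The sum in
Eq.~\eqref{eq:mono}, per site, is then $\binom{d}{2}-d=d(d-3)/2$,
so the condition fails for every $d\geq4$. By the next theorem, in
these dimensions a NIM step can raise the free energy. This is
consistent with the oscillations found numerically for $d=4$ in
Ref.~\cite{Pretti2005}.

\section{An equivalent formulation of the descent property}

Conditions similar to Eq.~\eqref{eq:mono}, with the opposite sign
and with the basic clusters included, are known to imply concavity
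of the CVM entropy~\cite{Pakzad2005,LohWibisono2014}. For that
problem, Loh and Wibisono~\cite{LohWibisono2014} proved a converse
in the Bethe case. For the NIM a converse holds with any choice of
basic clusters.

\medskip
\noindent {\bf Theorem 2:} Let the constraints be normalization
and compatibility. Then $F[\hat p]\leq F[p]$ holds for every
hamiltonian and every NIM step if and only if
Eq.~\eqref{eq:mono} holds.

\medskip
\noindent {\bf Proof:} Sufficiency was shown in Sec.~IV.
Conversely, let $f$ be monotone with $\sum_\alpha a_\alpha
f(\alpha)>0$. Extend it to all sets~$A$ of sites by
$f(A)=\max_{\alpha\subseteq A}f(\alpha)$, an empty maximum being
zero. Fix a configuration~$x^*$ of the whole system, and let
$A(y)$ be the set of sites at which a total or partial
configuration~$y$ agrees with~$x^*$.

Let $p$ be the family of marginals of the distribution
proportional to $e^{-Kf(A(x))}$. The minimum of $f(A(x))$ over
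all~$x$ is zero. Its minimum over the extensions of a
given~$x_\alpha$ is $f(A(x_\alpha))$, attained by disagreeing
with~$x^*$ everywhere outside~$\alpha$. Hence, as $K\to+\infty$,
\begin{equation}
  -\log p(x_\alpha) = K f(A(x_\alpha)) + O(1) ,
\end{equation}
where we omit the index~$\gamma$ on subcluster marginals. Let
$\hat p$ be the family of marginals of a positive distribution,
independent of~$K$, and so concentrated on~$x^*$ that
\begin{equation}
  \eta \equiv \sum_\alpha a_\alpha \sum_{x_\alpha}
  \hat p(x_\alpha) f(A(x_\alpha)) > 0 .
\end{equation}
This is possible because $A(x^*_\alpha)=\alpha$.

Now define the $h_\gamma$ by Eq.~\eqref{eq:nim} with $\lambda=0$,
so that $p\mapsto\hat p$ is a NIM step. It is the only one
from~$p$, since any other solution~$\hat p'$ would satisfy
$\sum(\hat p-\hat p')(\log\hat p-\log\hat p')=0$. Substituting
in Eq.~\eqref{eq:F}, we find
\begin{align}
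  F[p] &= \sum_\gamma \sum_{x_\gamma} p_\gamma(x_\gamma)
  \log\frac{p_\gamma(x_\gamma)}{\hat p_\gamma(x_\gamma)} = O(1) ,
  \\
  F[\hat p] &= \sum_\alpha a_\alpha \sum_{x_\alpha}
  \hat p(x_\alpha) \log\frac{\hat p(x_\alpha)}{p(x_\alpha)}
  = K\eta + O(1) .
\end{align}
Thus $F[\hat p]>F[p]$ for large~$K$.~$\blacksquare$

\section{Conclusions}

We have derived Pretti's theorem from the signs of two partial
derivatives. One is a sum of squares with positive weights, and
accounts for the strict decrease of the free energy. The other is
controlled by the Cauchy--Schwarz inequality and the hypothesis on
the coefficients. The part of that hypothesis which the proof
uses, Eq.~\eqref{eq:mono}, is exactly what is needed for descent
with arbitrary hamiltonians and starting points. This answers the
question of necessity as far as descent is concerned. We have not
determined when the iteration converges in spite of occasional
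increases of the free energy.

\end{document}
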